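# Nonsmooth Regularizers Can Slow Down Unbiased Stochastic Block Coordinate Descent: Nearly Tight Bounds for Constant-Step Table Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ASBCD algorithm of Zhang and Gu minimizes an average of $n$ smooth, $\mu$-strongly convex functions plus a regularizer that separates over $m$ blocks. We determine how far its rate can be improved by changing its constant step size, its fixed distribution over components, or the i.i.d. rule that refreshes its gradient table.

Let the components be $L$-smooth and let their average have block smoothness $L_B$, where $m\ge2$ and $\max\{2\mu,L/m\}\le L_B\le L$. Among these unbiased single-sample methods, the best worst-case number of component gradients per constant-factor reduction of the mean squared error is asymptotically
$$\Theta\big(n+(mL_B+\min\{m,n\}L)/\mu\big).$$
Without a regularizer, the term $\min\{m,n\}L$ drops to $\min\{mL,\sqrt{mnLL_B}\}$, and this is also tight. Nonnegativity constraints alone can therefore cost a factor $\sqrt n$. A biased estimator removes the term altogether.

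For unequal smoothness constants, our bounds for the regularized problem match up to a factor $O(\log m)$. The upper bound uses a truncated square-root sampling. The sampling proposed as optimal for ASBCD can lose a factor $\sqrt n$ at every step size.

**Keywords:** Stochastic block coordinate descent; Lower bounds; Sampling

## 1. INTRODUCTION

This paper concerns the composite problem
$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F=\frac1n\sum_{i=1}^nf_i,\qquad R(w)=\sum_{j=1}^mr_j(w_{\mathcal G_j}),\tag{1.1}$$
where the blocks $\mathcal G_1,\dots,\mathcal G_m$ partition the coordinates. Each $f_i$ is $\mu$-strongly convex and $L_i$-smooth, and $\bar L$ denotes the mean of the $L_i$. The elastic net and nonnegative ridge regression are examples.

Zhang and Gu [1] proposed ASBCD for (1.1). An iteration samples one component, builds an unbiased estimator from a table of past gradients, and takes a proximal step on one random block. With probabilities $p_i\propto n+L_i/\mu$, which they call optimal, their bound is
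$$O\big(m(n+\bar L/\mu)\log(1/\epsilon)\big)\quad\text{iterations}.\tag{1.2}$$

The main attraction of coordinate descent is missing from (1.2). With exact gradients, randomized block coordinate descent needs $O((mL_B/\mu)\log(1/\epsilon))$ iterations [2, 3], where $L_B$ is the smoothness of $F$ within a block. This constant can be as small as $\bar L/m$. There is reason to hope that ASBCD inherits this gain. It refreshes a whole table entry while moving only one block, so its table stays unusually fresh.

We show that the gain is inherited only in part, and we identify the part. Put $a_i=L_i/n$ and
$$\Lambda=\min_{S\subseteq\{1,\dots,n\}}\Big\{m\sum_{i\notin S}a_i+\Big(\sum_{i\in S}\sqrt{a_i}\Big)^2\Big\}.\tag{1.3}$$
In the parameter range (3.1) below, a retuned ASBCD has complexity
$$O\Big[\Big(n+\frac{mL_B+\Lambda}{\mu}\Big)\log\frac1\epsilon\Big].$$
No unbiased constant-step table method, as defined in Section 2, improves on this by more than a factor $O(\log m)$. The factor is a constant when the $L_i$ are equal. It is also a constant when $L_B=\bar L$, which is the setting of [1].

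The obstruction comes from the regularizer. Projection onto the nonnegative orthant turns zero-mean noise into a drift that points the same way in every block. The drift makes the table stale, and a stale table produces more noise. For large steps this loop grows exponentially, even when the minimizer lies in the interior of the orthant.

Two further results isolate the cause. For equal $L_i$ we find the exact order of the complexity when $R=0$, and it can be polynomially smaller. We also show that a biased estimator avoids the term $\Lambda$.

**Notation.** Let $w^*$ solve (1.1) and let $P^*=P(w^*)$. We write $h_i=f_i/n$, so that $F=\sum_ih_i$ and $h_i$ is $a_i$-smooth. The Bregman divergences are
$$D_i(x,y)=h_i(x)-h_i(y)-\langle\nabla h_i(y),x-y\rangle,\qquad D_F=\sum_iD_i.$$
The proximal map is $\operatorname{prox}_{\eta R}(x)=\operatorname{argmin}_u\{R(u)+\|u-x\|^2/(2\eta)\}$, and $(x)_+=\max\{x,0\}$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

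## 2. THE ALGORITHMS

Our lower bounds apply to the following family, whose members we call *unbiased table methods*.

> **Algorithm 1** Unbiased table method
>
> **Inputs:** a step size $\eta>0$ and the law of a triple $(i,j,U)$. The component $i$ has probabilities $p_i>0$. The block $j$ is uniform and independent of $i$. The refresh set $U\subseteq\{1,\dots,n\}$ may depend on both, and $q_k=\Pr(k\in U)>0$ for every $k$.
>
> **Initialize:** $w=w^{(0)}$ and $\phi_k=w^{(0)}$ for all $k$.
>
> **Repeat:**
> 1. Draw $(i,j,U)$ independently of the past.
> 2. Form $g_i=v+\Delta_i/p_i$, where $v=\sum_k\nabla h_k(\phi_k)$ and $\Delta_i=\nabla h_i(w)-\nabla h_i(\phi_i)$.
> 3. Set $\phi_k\leftarrow w$ for $k\in U$.
> 4. Replace block $j$ of $w$ by block $j$ of $\operatorname{prox}_{\eta R}(w-\eta g_i)$.

ASBCD is the case $U=\{i\}$. Refreshing all entries together with a small probability gives a loopless, single-sample form of the MRBCD method [4]. Random refresh sets follow the memorization framework of Hofmann et al. [5].

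**Remark 2.1.** We charge an iteration $Q=\mathbb E|U\cup\{i\}|$ component gradients. Thus $Q\ge\max\{1,\sum_kq_k\}$, and $Q=1$ for ASBCD. Keeping $v$ exact after Step 3 involves all blocks of the refreshed gradients. Our counts are therefore counts of component gradients, not of partial derivatives.

**Remark 2.2.** For comparison we use a block form of the biased SAG method [6]. First split each $h_i$ into $\lceil L_i/\bar L\rceil$ equal pieces, each with its own table entry. An iteration performs Step 4 with $v$ in place of $g_i$, and then refreshes one uniformly chosen piece at the new iterate. Like ASBCD, this method uses one component gradient and one block proximal step per iteration. We call it *block SAG*.

## 3. MAIN THEORY

We state the results here and prove them in Appendix A.

**Assumption 3.1 (Components).** Each $f_i$ is $\mu$-strongly convex and has an $L_i$-Lipschitz gradient.

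**Assumption 3.2 (Block smoothness).** For all $w$ and all $\delta$ supported on one block, $D_F(w+\delta,w)\le L_B\|\delta\|^2/2$.

**Assumption 3.3 (Regularizer).** Each $r_j$ is closed, proper and convex, and $R(w^{(0)})<\infty$. Indicator functions are allowed.

Throughout, the parameters satisfy
$$m\ge2,\qquad L_i\ge2\mu,\qquad \max\{2\mu,\bar L/m\}\le L_B\le\bar L.\tag{3.1}$$
At $L_B=\bar L$, Assumption 3.2 follows from Assumption 3.1. The lower limit $\bar L/m$ reflects the fact that a convex function is smooth with constant at most the sum of its block constants [2].

The inputs of a method may depend on $n,m,\mu,L_B$ and the $L_i$. For fixed inputs, define
$$\rho=\sup\ \limsup_{t\to\infty}\big(\mathbb E\|w^{(t)}-w^*\|^2\big)^{1/t},\qquad T=\frac1{\log(1/\rho)},\qquad \mathcal W=QT.$$
The supremum runs over all problems and starting points satisfying Assumptions 3.1–3.3, and $T=\infty$ if $\rho\ge1$. The *work* $\mathcal W$ is the coefficient of $\log(1/\epsilon)$ in the complexity. A lower bound on it applies to every guarantee of the form $C\alpha^t$, however $C$ depends on the problem. Let $\mathcal W^*$ be the infimum of $\mathcal W$ over unbiased table methods.

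**Theorem 3.4 (Lower bound).** *Under (3.1), every unbiased table method has*
$$\mathcal W=\Omega\Big(n+\frac{mL_B}{\mu}+\frac{\Lambda}{\mu\log(2m)}\Big).$$
*If all $L_i$ are equal, the bound holds without the logarithm. The hard problems are quadratic, have $m$ scalar blocks, and are unconstrained or constrained to $w\ge0$.*

**Theorem 3.5 (Upper bound).** *Let Assumptions 3.1–3.3 hold. Run ASBCD with $\eta\le1/(4L_B)$ and*
$$p_i\ge\pi_i:=\min\big\{16\eta a_i,\ \sqrt{8\eta a_i/m}\big\}\quad\text{for all }i.$$
*With $p_{\min}=\min_ip_i$ and $\alpha=1-\min\{\eta\mu/m,\ p_{\min}/2\}$, we have*
$$\mathbb E\|w^{(t)}-w^*\|^2\le\alpha^t\Big[\|w^{(0)}-w^*\|^2+\eta\Big(2+\frac1{mp_{\min}}\Big)\big(P(w^{(0)})-P^*\big)\Big].$$

The first branch of $\pi_i$ is ordinary importance sampling. The second exploits freshness: a component with large $L_i$ needs only a probability proportional to $\sqrt{L_i}$.

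**Corollary 3.6 (Nearly optimal sampling).** *Under (3.1), ASBCD with*
$$\eta=\min\Big\{\frac1{4L_B},\frac m{128\Lambda}\Big\},\qquad p_i\propto\frac1{2n}+\pi_i$$
*has $\mathcal W\le4n+(4mL_B+128\Lambda)/\mu$. This is within a factor $O(\log m)$ of $\mathcal W^*$. Moreover,*
$$\mathcal W^*=\Theta\Big(n+\frac{m\bar L}\mu\Big)\quad\text{if }L_B=\bar L,$$
$$\mathcal W^*=\Theta\Big(n+\frac{mL_B+\min\{m,n\}L}\mu\Big)\quad\text{if all }L_i=L.$$

In particular, when the $L_i$ are equal and $n\ge m$, a small $L_B$ gives unbiased table methods no worst-case benefit beyond a constant factor.

Now let $\mathcal W_0^*$ be defined like $\mathcal W^*$, with the supremum restricted to $R=0$.

**Theorem 3.7 (No regularizer).** *Under (3.1), if all $L_i=L$, then*
$$\mathcal W^*_0=\Theta\Big(n+\frac{mL_B+\min\{mL,\sqrt{mnLL_B}\}}\mu\Big).$$
*ASBCD with uniform sampling and a suitable step size attains this order.*

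**Theorem 3.8 (Biased estimator).** *Under Assumptions 3.1–3.3 and (3.1), block SAG with $\eta=1/(8L_B)$ has $\mathcal W\le12n+32mL_B/\mu$.*

**Remark 3.9.** The lower bounds concern Algorithm 1. They are not oracle lower bounds, and they do not cover momentum, mini-batches or time-varying inputs. Theorem 3.8 shows that the term $\Lambda$ is caused by the estimator and not by the use of one component and one block per iteration.

## 4. EVALUATION

We evaluate the bounds analytically on two parameter families.

### 4.1 The Cost of the Regularizer and of Unbiasedness

Take $m=n$, $L_i=L$ and $L_B=L/n$, and assume $\kappa=L/\mu\ge2n$.

| Method | Problems | Work | Source |
|---|---|---|---|
| ASBCD, original analysis | composite | $O(n\kappa)$ | [1] |
| Best unbiased table method | composite | $\Theta(n\kappa)$ | Corollary 3.6 |
| Best unbiased table method | $R=0$ | $\Theta(\sqrt n\,\kappa)$ | Theorem 3.7 |
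| Block SAG | composite | $O(\kappa)$ | Theorem 3.8 |

Here no step size, sampling or refresh rule improves the order of (1.2). Dropping the regularizer gains a factor $\sqrt n$, and dropping unbiasedness gains a factor $n$.

### 4.2 The Original Sampling

The next example uses only the assumptions of [1].

**Proposition 4.1.** *Let $m=n\ge2$, $L_1=n\mu$, $L_i=2\mu$ for $i\ge2$, and $L_B=\bar L$. ASBCD with $p_i\propto n+L_i/\mu$ has $\mathcal W\ge n^{3/2}/64$ at every step size. With the inputs of Corollary 3.6 it has $\mathcal W=O(n)$.*

On this family (1.2) gives $O(n^2)$. That bound can be improved by a factor $n$, but only if the sampling is changed.

## 5. RELATED WORK

One line of research combines variance reduction with coordinate updates. MRBCD [4] uses mini-batches to afford steps of the size allowed by block smoothness. Theorem 3.4 shows that single-sample unbiased table methods cannot take such steps in general. Further upper bounds appear in [7, 8]. Davis [9, Section 5.3] already states a rate corresponding to $O(n+mL/\mu)$ for a coordinate form of SAGA with a common constant $L$, so we do not claim this additive form as new. Our contribution is the dependence on $L_B$ and the individual $L_i$, together with the lower bounds. Momentum methods such as [10] lie outside the family studied here.

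A second line studies the estimator. ASBCD uses that of SAGA [11]. For full-vector updates, probabilities affine in $L_i$ arise from optimizing convergence bounds [12], and refresh frequencies are studied in [13]. Biased estimators are analyzed in [6, 14, 15]. For strongly convex composite problems, Driggs et al. [14] obtain $O(n\kappa\log(1/\epsilon))$ for a family containing SAG, which is weaker than the bound for SAGA. Section 4.1 shows that with block updates the biased method can be polynomially faster.

Lower bounds are known separately for finite sums [16] and for block coordinate methods [17]. They apply to accelerated methods as well, and so do not distinguish biased from unbiased estimators. Closest to our mechanism, Condat and Richtárik [18] show that a regularizer can increase the cost of a prescribed noise level in proximal stochastic gradient descent. In our construction the table generates the noise itself, and the outcome is instability. We know of no earlier matching bounds for ASBCD that account for block smoothness.

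Our potential functions borrow the distance-plus-objective term of randomized coordinate descent [2, 3] and the table term of SAGA [11]. Measuring the table against the current iterate also appears in [14].

## 6. CONCLUSION

In the range (3.1), a retuned ASBCD is optimal among unbiased constant-step table methods up to a logarithmic factor. It is optimal up to constants when the $L_i$ are equal or $L_B=\bar L$. Its dependence on $\Lambda$ can be removed by changing the estimator. Two questions remain open: whether the logarithm in Theorem 3.4 is needed, and how Theorem 3.7 extends to unequal $L_i$.

## APPENDIX

## A. PROOF OF THE MAIN THEORY

A superscript $+$ denotes the value after one iteration, and one-step expectations are conditional on the past. At each state, $g_i$ and $\Delta_i$ are defined for every $i$, whether or not $i$ is drawn. With $G=\nabla F(w)$,
$$G=v+\sum_i\Delta_i=\sum_ip_ig_i,\qquad \mathbb E\|g_i-G\|^2\le\sum_i\frac{\|\Delta_i\|^2}{p_i}.\tag{A.1}$$
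We also use the standard inequality [19, Theorem 2.1.5]
$$\|\nabla h_i(x)-\nabla h_i(y)\|^2\le2a_iD_i(x,y)\tag{A.2}$$
and the identity
$$D_i(w+\delta,\phi)=D_i(w,\phi)+\langle\nabla h_i(w)-\nabla h_i(\phi),\delta\rangle+D_i(w+\delta,w).\tag{A.3}$$

We begin with three lemmas about an arbitrary unbiased table method. Their problems have $m$ scalar blocks. Lemmas A.1 and A.3 use $R=0$, so they also apply when $\rho$ is restricted to that case.

**Lemma A.1.** *If $\rho<1$, then $\eta L_B<2$, $\eta\mu<1$, $T\ge m/(4\eta\mu)$ and $QT\ge n/3$.*

*Proof.* Take $h_i=\frac\mu{2n}\|w\|^2+\frac{c_i}2w_1^2$ with $0\le c_i\le a_i-\mu/n$ and $\sum_ic_i=L_B-\mu$. This is possible because $L_B\le\bar L$. Start at the all-ones vector $\mathbf 1$. Jensen's inequality gives
$$\mathbb E(w_1^+)^2\ge\Big[1-\frac1m+\frac{(1-\eta L_B)^2}m\Big]w_1^2.$$
Hence $\eta L_B<2$, and so $\eta\mu<1$. Next, $\mathbb Ew_2^{(t)}=(1-\eta\mu/m)^t$, so $\rho\ge(1-\eta\mu/m)^2$. Since $\eta\mu/m\le1/2$, we obtain $T\ge m/(4\eta\mu)\ge1/2$.

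Some index $k$ belongs to $U\cup\{i\}$ with probability $\omega\le Q/n$. Consider two problems started at $0$. In the first, every $h_i$ equals $\frac\mu{2n}\|w-\mathbf 1\|^2$. The second adds $\frac\mu{2n}w_1^2$ to $h_k$. Both satisfy the assumptions, and they have the same initial gradients but different minimizers. With probability at least $(1-\omega)^t$, their first $t$ iterates coincide. Thus $\rho\ge1-\omega$, which gives $T\ge1/\omega-1$. Therefore $n/Q\le T+1\le3T$. ∎

The next lemma contains the main construction. Two groups of components have cross terms that cancel in $F$. They produce noise with alternating signs, and the projection turns this noise into drift along the all-ones direction.

**Lemma A.2.** *Let $r>0$. Let $S_+$ and $S_-$ be disjoint sets of indices with $q_i\le r$, each satisfying $\sum_{i\in S_\pm}a_i\ge A$. If*
$$\eta\,(A/1152-\mu)\ge1+mr,\tag{A.4}$$
*then some quadratic problem on the nonnegative orthant satisfies Assumptions 3.1–3.3 and has $\sum_t(1+r)^{-t}\,\mathbb E\|w^{(t)}\|_1=\infty$. In particular, $\rho>1$.*

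*Proof.* **The problem.** Let $k=2\lfloor m/2\rfloor\ge2m/3$. On the first $k$ coordinates put $e=(1,\dots,1)$ and $s=(1,-1,\dots,1,-1)$, and pad with a zero if $m$ is odd. Write $X=\langle e,w\rangle$ and $Y=\langle s,w\rangle$.

Set $\varepsilon=1/18$ and $b=A/4$. Choose $b_i\in[0,a_i/4]$ that sum to $b$ on each of $S_\pm$ and vanish elsewhere. With $\sigma_i=\pm1$ on $S_\pm$ and $\sigma_i=0$ elsewhere, define
$$h_i(w)=\frac\mu{2n}\|w\|^2+\frac{b_i}{2k}(Y+\sigma_i\varepsilon X)^2-\frac Xn.$$
Let $R$ be the indicator of $w\ge0$, and let $w^{(0)}=0$.

The smoothness constant of $h_i$ is $\mu/n+b_i(1+\varepsilon^2)\le a_i$. The Hessian of $F$ is
$$H=\mu I+\frac{2b}k\big(ss^\top+\varepsilon^2ee^\top\big).$$
Since $2b\le\bar L/4\le mL_B/4$, its diagonal entries are at most $L_B/2+\frac38(1+\varepsilon^2)L_B\le L_B$. So the assumptions hold. If $m$ is odd, the last coordinate stays zero and we omit it. Thus $X=\|w\|_1$ along the run.

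**Discounted means.** For a process $x^{(t)}$, write $\hat x=\sum_{t\ge0}(1+r)^{-t}\mathbb Ex^{(t)}$. Suppose, for a contradiction, that $\hat X<\infty$.

The refresh set is independent of the past, so
$$\mathbb E\phi_i^{(t)}=\sum_{u<t}q_i(1-q_i)^{t-1-u}\,\mathbb Ew^{(u)}.$$
All terms are nonnegative, and summation gives $\hat\phi_i=q_i\hat w/(r+q_i)$. The gradients are affine, so all series below converge absolutely. With $\lambda_i=r/(r+q_i)$, which lies in $[1/2,1]$ on $S_\pm$, we get
$$\hat\Delta_i=\lambda_i\Big[\frac\mu n\hat w+\frac{b_i}k(\hat Y+\sigma_i\varepsilon\hat X)(s+\sigma_i\varepsilon e)\Big].\tag{A.5}$$
Also $\hat G=H\hat w-(1+1/r)e$. Since $\langle s,e\rangle=0$,
$$\langle s,\hat G\rangle=(\mu+2b)\hat Y,\qquad\langle e,\hat G\rangle<(\mu+2b\varepsilon^2)\hat X.\tag{A.6}$$

**Noise creates drift.** Let $g_{ij}$ be coordinate $j$ of $g_i$. Because $w_j\ge0$, we have $(w_j-\eta g_{ij})_+\ge\eta(-g_{ij})_+$. Hence
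$$m\,\mathbb E[X^+-X]\ge\eta\sum_{i,j}p_i(-g_{ij})_+-X.$$
Take the discounted sum. As $X^{(0)}=0$, the left side becomes $mr\hat X$. The map $(\cdot)_+$ is subadditive and positively homogeneous, so
$$(1+mr)\hat X\ge\eta\sum_{i,j}p_i(-\hat g_{ij})_+=\frac\eta2\big(\Gamma-\langle e,\hat G\rangle\big),\qquad\Gamma:=\sum_{i,j}p_i|\hat g_{ij}|.\tag{A.7}$$

**Drift creates noise.** We claim that
$$\Gamma\ge\big(b\varepsilon(1-\varepsilon)/4-\mu\big)\hat X.\tag{A.8}$$
If $|\hat Y|\ge\varepsilon\hat X/2$, then (A.6) gives $\Gamma\ge\|\hat G\|_1\ge|\langle s,\hat G\rangle|\ge b\varepsilon\hat X$, which suffices.

Otherwise, fix $j$ and choose the sign $\sigma$ so that $\sigma s_j\hat v_j\ge0$. Then
$$\sigma s_j(\hat Y+\sigma\varepsilon\hat X)(s_j+\sigma\varepsilon)=(\sigma\hat Y+\varepsilon\hat X)(1+\sigma s_j\varepsilon)\ge\varepsilon(1-\varepsilon)\hat X/2.$$
By (A.5),
$$\sum_ip_i|\hat g_{ij}|\ge\sum_{i\in S_\sigma}\sigma s_j\big(p_i\hat v_j+\hat\Delta_{ij}\big)\ge\frac{b\varepsilon(1-\varepsilon)}{4k}\hat X-\mu\hat w_j.$$
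Summing over $j$ proves (A.8).

Finally, $\varepsilon(1-\varepsilon)/4-2\varepsilon^2=1/144$. So (A.6)–(A.8) give
$$(1+mr)\hat X>\eta\,(b/288-\mu)\hat X.$$
Since $b/288=A/1152$ and $\hat X\ge0$, this contradicts (A.4). ∎

Without a projection, noise feeds back only through second moments. The next lemma measures this weaker effect.

**Lemma A.3.** *Let $k\in\{2,\dots,m\}$. Let $0\le c_i\le a_i-\mu/n$ satisfy $\mu+\sum_ic_i/k\le L_B$. Put $b_i=c_i+\mu/n$ and $b=\sum_ib_i$. If $\rho<1$, then*
$$\sum_i\frac{b_i^2}{p_i(3q_i+\eta b/m)}\le\frac{8mk}{\eta^2}.$$

*Proof.* Let $e$ be the unit vector whose first $k$ entries equal $k^{-1/2}$, and let $X=\langle e,w\rangle$. Take $h_i=\frac\mu{2n}\|w\|^2+\frac{c_i}2X^2$, $R=0$ and $w^{(0)}=(1,-1,0,\dots,0)$. The assumptions hold and $w^*=0$. Define
$$\Phi_i=\langle e,\phi_i\rangle,\qquad Z_i=X-\Phi_i,\qquad\nu=\sum_ib_i\Phi_i,\qquad\delta=X^+-X.$$
For the drawn index $i$, let $\gamma=\langle e,g_i\rangle=\nu+b_iZ_i/p_i$. Write $\mathsf S[x]=\sum_t\mathbb Ex^{(t)}$. All such sums below are finite because $\rho<1$. The first iteration shows that $\mathsf S[\delta^2]>0$.

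Averaging over $j$ and using the Cauchy–Schwarz inequality gives
$$\mathsf S[\delta^2]\ge\frac{\eta^2}{mk}\mathsf S[\gamma^2].\tag{A.9}$$

Initially $X=\Phi_i=0$. Summing $\mathbb E(\Phi_i^+)^2=(1-q_i)\Phi_i^2+q_iX^2$ over time yields $\mathsf S[\Phi_i^2]=\mathsf S[X^2]$. Equivalently, $\mathsf S[Z_iX]=\mathsf S[Z_i^2]/2$.

The conditional mean of $\gamma$ is $bX$, and $\nu^2\le b\sum_ib_i\Phi_i^2$. Hence $\mathsf S[\nu^2]\le b^2\mathsf S[X^2]\le\mathsf S[\gamma^2]$, and
$$\sum_i\frac{b_i^2}{p_i}\mathsf S[Z_i^2]=\mathsf S[(\gamma-\nu)^2]\le4\mathsf S[\gamma^2].\tag{A.10}$$

For each fixed $i$ we have $Z_i^+=\mathbf 1_{i\notin U}Z_i+\delta$, and $\delta$ has conditional mean $-\eta bX/m$. Squaring and summing over time gives
$$\Big(q_i+\frac{\eta b}m\Big)\mathsf S[Z_i^2]=\mathsf S[\delta^2]-2\mathsf S[\mathbf 1_{i\in U}Z_i\delta]\ge\frac12\mathsf S[\delta^2]-2q_i\mathsf S[Z_i^2].$$
Thus $\mathsf S[Z_i^2]\ge\mathsf S[\delta^2]/[2(3q_i+\eta b/m)]$. Insert this into (A.10), apply (A.9), and divide by $\mathsf S[\delta^2]$. ∎

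**Proof of Theorem 3.4.** We may assume $\rho<1$. Lemma A.1 gives the terms $n$ and $mL_B/\mu$. It also gives $\mathcal W\ge Qm/(4\eta\mu)$, so it remains to bound $Qm/\eta$ from below.

Let $I$ be a nonempty set on which $q_i\le r$. Assign its elements one at a time to the lighter of two parts, with weights $a_i$. The final weights differ by at most $\max_Ia_i$. Lemma A.2 and $\eta\mu<1$ therefore imply
$$\eta\Big(\sum_{i\in I}a_i-\max_{i\in I}a_i\Big)\le C_0(2+mr),\qquad C_0=2304.\tag{A.11}$$

Let $J=\lceil\log_2m\rceil$. Partition the indices into $I_0=\{i:q_i\le1/m\}$ and $I_l=\{i:2^{l-1}/m<q_i\le2^l/m\}$ for $1\le l\le J$. From each nonempty class remove one index with the largest $a_i$. Call the remaining classes $I_l'$ and the removed set $M$. By (A.11),
$$m\sum_{i\in I_0'}a_i\le\frac{3C_0m}\eta,\qquad\sum_{i\in I_l'}\frac{a_i}{q_i}\le\frac{4C_0m}\eta\quad(l\ge1).$$
The Cauchy–Schwarz inequality, with $\sum_iq_i\le Q$ and $\bar L\le mL_B<2m/\eta$, gives
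$$\Big(\sum_{l\ge1}\sum_{i\in I_l'}\sqrt{a_i}\Big)^2\le\frac{4C_0JQm}\eta,\qquad\Big(\sum_{i\in M}\sqrt{a_i}\Big)^2\le(J+1)\bar L\le\frac{2(J+1)m}\eta.$$
Taking $S$ in (1.3) to be the complement of $I_0'$ yields $\Lambda=O(JQm/\eta)$, as required.

Now let all $L_i=L$, so that $\Lambda\le\min\{m,n\}L$. If $n\le3$, then $\Lambda\le3mL_B$ and nothing more is needed. If $n\ge4$, apply (A.11) to the indices with $q_i\le2Q/n$, of which there are at least $n/2$. We obtain $\eta L\le8C_0(1+mQ/n)$. Hence $Qm/\eta\ge\min\{m,n\}L/(16C_0)$. ∎

**Proof of Theorem 3.5.** Let $S=\{k:p_k<16\eta a_k\}$. By hypothesis, $mp_k^2\ge8\eta a_k$ on $S$. We use the potential $\Psi=E+B+M$, where
$$E=\frac{\|w-w^*\|^2}{2\eta}+P(w)-P^*,\qquad B=\sum_{k\in S}D_k(w,\phi_k),\qquad M=\sum_{k\notin S}\frac{D_k(\phi_k,w^*)}{2mp_k}.$$
Let $V_1$ and $V_2$ be the sums of $\|\Delta_k\|^2/p_k$ over $S$ and over its complement.

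Put $u=\operatorname{prox}_{\eta R}(w-\eta g_i)$ and $d_i=u-w$. Since $-g_i-d_i/\eta\in\partial R(u)$,
$$R(u)+\frac{\|u-w^*\|^2-\|w-w^*\|^2}{2\eta}\le R(w^*)+\langle g_i,w^*-u\rangle-\frac{\|d_i\|^2}{2\eta}.$$
Separability and Assumption 3.2 then give
$$m\,\mathbb E_j[E^+-E]\le R(w^*)-R(w)+\langle g_i,w^*-w\rangle+\langle G-g_i,d_i\rangle-\frac{1/\eta-L_B}2\|d_i\|^2.$$
Let $\bar d$ be defined like $d_i$, with $G$ in place of $g_i$. By (A.1) and nonexpansiveness of the proximal map,
$$\mathbb E\langle G-g_i,d_i\rangle=\mathbb E\langle G-g_i,d_i-\bar d\rangle\le\eta(V_1+V_2).$$
Strong convexity now yields
$$m\,\mathbb E[E^+-E]\le-(P-P^*)-\frac\mu2\|w-w^*\|^2+\eta(V_1+V_2)-\frac{1/\eta-L_B}2\mathbb E\|d_i\|^2.$$

For $B$, use (A.3), the bound $\|\sum_{k\in S\setminus\{i\}}\Delta_k\|^2\le V_1$, and Young's inequality:
$$m\,\mathbb E[B^+-B]\le-m\sum_{k\in S}p_kD_k(w,\phi_k)+\eta V_1+\Big(\frac1{4\eta}+\frac{L_B}2\Big)\mathbb E\|d_i\|^2.$$
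For $M$ we have the identity
$$m\,\mathbb E[M^+-M]=\frac12\sum_{k\notin S}\big[D_k(w,w^*)-D_k(\phi_k,w^*)\big].$$

Add these three relations. The coefficient of $\mathbb E\|d_i\|^2$ is $L_B-1/(4\eta)\le0$. By (A.2) and the definition of $S$,
$$2\eta V_1\le\frac m2\sum_{k\in S}p_kD_k(w,\phi_k),\qquad\eta V_2\le\frac14\sum_{k\notin S}\big[D_k(w,w^*)+D_k(\phi_k,w^*)\big].$$
Moreover $D_F(w,w^*)\le P-P^*$, because $-\nabla F(w^*)\in\partial R(w^*)$. Hence
$$\mathbb E\Psi^+-\Psi\le-\frac{P-P^*}{4m}-\frac\mu{2m}\|w-w^*\|^2-\frac{p_{\min}}2(B+M)\le-(1-\alpha)\Psi,$$
where the last step uses $\eta\mu\le1/4$. Initially $B=0$ and $M\le(P(w^{(0)})-P^*)/(2mp_{\min})$. Iterating and multiplying by $2\eta$ completes the proof. ∎

**Proof of Corollary 3.6.** Using a minimizing set in (1.3),
$$\sum_i\pi_i\le16\eta\Lambda/m+\sqrt{8\eta\Lambda/m}\le\tfrac18+\tfrac14<\tfrac12.$$
After normalization, $p_i\ge\pi_i$ and $p_i\ge1/(2n)$. Theorem 3.5 gives $T\le\max\{4n,m/(\eta\mu)\}$, which implies the stated upper bound.

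The remaining claims follow from Theorem 3.4 and two estimates. First, $\Lambda\le m\bar L$ always. Second, for equal $L_i$ we have $\frac14\min\{m,n\}L\le\Lambda\le\min\{m,n\}L$. The lower estimate follows by considering $|S|\ge n/2$ and $|S|<n/2$ separately. ∎

**Proof of Theorem 3.7.** *Lower bound.* Assume $\rho<1$. By Lemma A.1, it suffices to show that $Qm/\eta=\Omega(\min\{mL,\sqrt{mnLL_B}\})$.

At least $\lceil n/2\rceil$ indices satisfy $p_i+q_i/Q\le4/n$. Set $c_i=L/(2n)$ on $\lceil nL_B/(2L)\rceil$ of them, and $c_i=0$ elsewhere. The total $\beta=\sum_ic_i$ satisfies
$$L_B/4\le\beta\le\min\{L/2,\ L_B/4+L/(2n)\}.$$
Take $k=\max\{2,\lceil2\beta/L_B\rceil\}$. Then $k\le\min\{m,8\beta/L_B\}$, $\mu+\beta/k\le L_B$, and $b=\mu+\beta\le L_B+L/n$. Lemma A.3 gives
$$\frac{\beta L}{8(12Q/n+\eta b/m)}\le\frac{64m\beta}{\eta^2L_B},$$
and therefore
$$\eta^2LL_B\le512\Big(\frac{12mQ}n+\eta L_B+\frac{\eta L}n\Big).$$
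According to which of the three terms is largest, $m/\eta$ is $\Omega(\sqrt{mnLL_B/Q})$, $\Omega(mL)$ or $\Omega(mnL_B)$. Each case suffices, because $Q\ge1$ and $mnL_B\ge\sqrt{mnLL_B}$.

*Upper bound.* Take $p_i=1/n$. Theorem 3.5 with $\eta=1/(16L)$ gives $T=O(n+mL/\mu)$. For the other branch, let
$$\eta=\min\Big\{\frac1{12L_B},\sqrt{\frac m{8nLL_B}}\Big\},\qquad\tau=\frac\eta m,\qquad B=\sum_kD_k(w,\phi_k),$$
and define
$$\Psi=F-P^*+B+\frac{(n-1)\tau}2\|v\|^2.$$
Put $V=\sum_k\|\Delta_k\|^2$ and $\xi=\mathbb ED_F(w^+,w)$. By (A.1) and (A.2), $V\le2LB/n$ and $2\xi\le\tau\eta L_B(\|G\|^2+nV)$. Using (A.3) and $v^+=v+\Delta_i$, we compute
$$\begin{aligned}
\mathbb EF^+-F&=-\tau\|G\|^2+\xi,\\
\mathbb EB^+-B&=-B/n-\tau\langle G-v,G\rangle+(\tau/n)\langle G-v,v\rangle+\tau V+\xi,\\
\mathbb E\|v^+\|^2-\|v\|^2&=(2/n)\langle G-v,v\rangle+V/n.
\end{aligned}$$
In $\Psi$ the inner products combine to $-\tau\|G-v\|^2$. Hence
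$$\mathbb E\Psi^+-\Psi\le-\tau(1-\eta L_B)\|G\|^2-\tau\|G-v\|^2-\big(1-3\tau L-2n\tau\eta LL_B\big)\frac Bn.$$
Let $A=\|G\|^2/2+\|G-v\|^2$. By the choice of $\eta$ and $L\le mL_B$, the right side is at most $-\tau A-B/(2n)$.

Finally, $F-P^*\le A/\mu$ and $\|v\|^2\le3A$. So $\Psi\le(2n+m/(\eta\mu))(\tau A+B/(2n))$. Since $\Psi\ge\mu\|w-w^*\|^2/2$, we conclude that $T\le2n+m/(\eta\mu)$. ∎

**Proof of Theorem 3.8.** After splitting there are $N\le2n$ pieces, each convex and $a$-smooth with $a=\bar L/n$. We denote them again by $h_k$. Let $B=\sum_kD_k(w,\phi_k)$ and $d=\operatorname{prox}_{\eta R}(w-\eta v)-w$. Define
$$K(w,v)=\max_u\Big\{R(w)-R(u)-\langle v,u-w\rangle-\frac{\|u-w\|^2}{2\eta}\Big\}\ge0.$$
We first show that, for every drawn block $j$ and every vector $\Delta$,
$$K(w^+,v+\Delta)\le K(w,v)-\langle d,\Delta\rangle+\eta\|\Delta\|^2/2.\tag{A.12}$$
Both sides are sums over blocks, so we argue within a single block. By strong concavity, the maximand is at most $K(w,v)-\|u-w-d\|^2/(2\eta)$. On an unchanged block, subtracting $\langle\Delta,u-w\rangle$ and maximizing gives (A.12). Setting $u=w$ shows that $K(w,v)\ge\|d\|^2/(2\eta)$ on every block. On block $j$ we have $-v-d/\eta\in\partial r_j(w^+)$, so $K(w^+,v+\Delta)\le\frac\eta2\|d/\eta-\Delta\|^2$. Expanding the square gives (A.12) there too.

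Put $\theta=1-1/(2N)$ and $c=N(1+\theta)/m$, and let $\Psi=P-P^*+B+cK$. Note that $c\eta a\le4\eta\bar L/m\le1/2$.

Let $B'=\sum_kD_k(w^+,\phi_k)$ and $G^+=\nabla F(w^+)$. Given $w^+$, the refresh changes $v$ by a vector with mean $(G^+-v)/N$ and second moment at most $2aB'/N$. It reduces $B'$ by $B'/N$ in expectation. Averaging over the piece and applying (A.12),
$$\mathbb E[\Psi^+\mid w^+]\le P(w^+)-P^*+\theta B'+cK-\frac{1+\theta}m\langle d,G^+-v\rangle.$$
Averaging over $j$, we have
$$\begin{aligned}
m\,\mathbb E[P(w^+)-P(w)]&\le\langle G-v,d\rangle-K-\tfrac12(1/\eta-L_B)\|d\|^2,\\
m\,\mathbb E[B'-B]&\le\langle G-v,d\rangle+\tfrac12L_B\|d\|^2,\\
\mathbb E\|G^+-G\|^2&\le2\bar L\,\mathbb ED_F(w^+,w)\le L_B^2\|d\|^2.
\end{aligned}$$
The terms $\langle G-v,d\rangle$ cancel. The coefficient of $\|d\|^2$ is at most $(3L_B-1/(2\eta))/m<0$. Therefore
$$\mathbb E\Psi^+\le\Psi-K/m-B/(2N).$$

It remains to compare this decrease with $\Psi$. Convexity of the pieces gives $\langle v,w-w^*\rangle\ge F(w)-F(w^*)-B$. Take $u=w+\lambda(w^*-w)$ with $\lambda=\eta\mu/2$ in the definition of $K$. Since $\|w-w^*\|^2\le2(P-P^*)/\mu$,
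$$K\ge\lambda(P-P^*-B)-\frac{\lambda^2}{\eta\mu}(P-P^*).$$
Thus $P-P^*\le4K/(\eta\mu)+2B$, and
$$\Psi\le\Big(6N+\frac{4m}{\eta\mu}\Big)\Big(\frac Km+\frac B{2N}\Big).$$
Hence $T\le6N+4m/(\eta\mu)\le12n+32mL_B/\mu$. ∎

**Proof of Proposition 4.1.** Here $2\mu\le\bar L\le3\mu$, so Corollary 3.6 gives $\mathcal W=O(n)$.

For the original sampling, $p_1=q_1\le2/n$. Assume $\rho<1$. Apply Lemma A.3 with $k=2$, $c_1=\mu-\mu/n$ and all other $c_i=0$. Then $b_1=\mu$ and $b\le2\mu$. Since $\eta\mu<1$ and $m=n$, the first summand alone gives $\mu^2n^2/16\le16n/\eta^2$. So $\eta\mu\le16/\sqrt n$, and Lemma A.1 yields $\mathcal W\ge n/(4\eta\mu)\ge n^{3/2}/64$. ∎
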